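\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Polynomial-Time Posterior Sampling with Learned Non-Product Diffusion Priors for Generic Ill-Posed Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
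A diffusion prior is trained on isotropically noised signals and is then used to invert operators that it has never seen. This task is intractable in general, and the known efficient samplers rely on log-concavity, independent coordinates, or a weak or nearly isotropic likelihood. In this paper, we prove a sampling guarantee that needs none of these. The prior is any law on $\R^d$ with uniformly Lipschitz denoisers, and it is available only through scores that are accurate in mean square. The operator has uniformly random right singular vectors and may be ill conditioned or rank deficient. Suppose that a scalar map, computed from the denoising error of the prior and the singular values of the operator, has no phase transition. Then an annealed plug-and-play sampler approximates the posterior in total variation, up to an arbitrarily small Gaussian smoothing, with polynomially many score evaluations. The proof constructs an operator-adapted guided diffusion whose relative entropy from the exact posterior diffusion is bounded independently of $d$. For Gaussian measurements, the scalar condition holds once their number exceeds the mean squared Frobenius norm of the denoiser Jacobians by any fixed factor larger than one. For generic smoothing operators that resolve a small constant fraction of the modes, it holds for every prior in the class.
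\end{abstract}

\section{Introduction}

An ill-posed measurement leaves many signals consistent with the data. A draw from the posterior both reconstructs the signal and shows what remains uncertain \cite{stuart}. Up to a factor of two, it is also as accurate as the best estimator, in every norm at once \cite{jalal}. The difficulty is to produce such a draw when the prior is realistic.

Diffusion models learn realistic priors by learning to remove isotropic noise \cite{song}. For unconditional generation, a mean-square bound on the score error is enough \cite{chen,benton}. A forward operator makes the noise anisotropic, and the training loss says nothing directly about that situation. Guided samplers insert an approximate likelihood gradient and are biased \cite{dps,porteous}. Plug-and-play samplers alternate between denoising and data consistency \cite{coeurdoux,xuchi,wu}, but little is known about the time they need to reach a non-log-concave posterior.

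Moraffah and Moraffah \cite{mm} ask when a learned score stays informative after it is combined with an ill-posed operator. Their recovery bound assumes that the guided sampler contracts around the truth and that it amplifies score error by a finite factor. Behind these assumptions lies a broader question: for which priors and operators can the true posterior be sampled efficiently from learned scores? Some restriction is necessary \cite{gupta}. There are positive answers for log-concave priors \cite{xgp} and for explicit priors with independent coordinates \cite{mw}. Neither class has the dependent, nonconvex structure that is the reason for learning a prior.

This paper gives a sufficient condition that applies to such priors when the singular vectors of the operator are in generic position. Apart from a Lipschitz bound, the prior enters the condition through one scalar function, the optimal value of its denoising loss at each noise level. The operator enters through its singular values.

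\textbf{Contributions.}
Our main result, Theorem~\ref{thm:main}, shows that annealed plug-and-play sampling has total variation error at most $\varepsilon+(d/\varepsilon)^C\delta_\theta$ after polynomially many score evaluations, where $\delta_\theta^2$ is the usual excess score-matching loss. The prior needs no product structure, locality, or log-concavity, and the learned score needs no regularity. Two results lead to this bound. Theorem~\ref{thm:guide} constructs a Lipschitz guidance rule whose squared error against the exact posterior drift, summed over all $d$ coordinates and integrated over time, is bounded by a constant. Theorem~\ref{thm:wpi} deduces a dimension-free weak Poincar\'e inequality for the plug-and-play chain. The guarantees are averages over the operator and the data, and the exponent $C$ depends on the constants in our assumptions.

\section{Background and Problem Statement}

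Let $X$ have law $\mu$ on $\R^d$. We observe $y=AX+\sigma\xi$, where $\xi$ is standard Gaussian and $A,X,\xi$ are independent. With $Q=A^\top A/\sigma^2$ and $h=A^\top y/\sigma^2$, the posterior is
\[
\mu^y(dx)\propto \exp\bigl(\ip hx-\tfrac12\ip x{Qx}\bigr)\,\mu(dx).
\]
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\tr$ for the trace divided by the dimension. Scalars are identified with multiples of the identity. The letters $g$ and $W$ denote a standard Gaussian vector and a standard Brownian motion.

\begin{assumption}\label{ass:op}
$Q=O\Lambda O^\top$, where $O$ is Haar distributed on $SO(d)$ and $\Lambda$ is a deterministic diagonal matrix with $0\preceq\Lambda\preceq\kappa$ for some $\kappa\ge1$.
\end{assumption}

No lower bound on the singular values is imposed. Section~\ref{sec:smooth} removes the upper bound for early-stopped priors.

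We index the diffusion by the precision $\gamma\ge0$ and set $b_\gamma=\gamma X+W_\gamma$. Given $b_\gamma=b$, the signal has law
\[
\mu_{\gamma,b}(dx)=\exp\bigl(\ip bx-\tfrac\gamma2|x|^2-\psi_\gamma(b)\bigr)\,\mu(dx).
\]
Its mean $m_\gamma(b)=\nabla\psi_\gamma(b)$ is the denoiser, and its covariance is $\Sigma_\gamma(b)=\nabla m_\gamma(b)$. The score of $X+g/\sqrt\gamma$ at $u$ is $\gamma(m_\gamma(\gamma u)-u)$, so scores and denoisers carry the same information. The reverse diffusion is $db_\gamma=m_\gamma(b_\gamma)\,d\gamma+dW_\gamma$.

\begin{assumption}\label{ass:prior}
$\E X=0$, $\E|X|^2=d$, and for all $\gamma\ge0$ and $b\in\R^d$ the value $\psi_\gamma(b)$ is finite and $\Sigma_\gamma(b)\preceq L$.
\end{assumption}

Let $\mmse(\gamma)=\E|X-m_\gamma(b_\gamma)|^2/d$. We summarize the prior and a spectrum $\Lambda'$ by the curves
\[
\Phi(\gamma)=\frac1{\mmse(\gamma)}-\gamma,
\qquad
\Psi_{\Lambda'}(\pi)=\frac1{\tr(\Lambda'+\pi)^{-1}}-\pi .
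\]

\begin{assumption}\label{ass:slope}
There is $\eta>0$ such that, for every $\Lambda'$ in the triangle with vertices $0$, $\Lambda$, and $\kappa I$, the map $\Psi_{\Lambda'}\circ\Phi$ has slope at most $1-\eta$ at each of its fixed points.
\end{assumption}

The map $\Psi_{\Lambda'}\circ\Phi$ is the state evolution of vector approximate message passing (VAMP) \cite{vamp}. Assumption~\ref{ass:slope} says that it has no phase transition when the data are weakened or isotropic side information is added. Such transitions are predicted to obstruct annealing and diffusion samplers in mean-field models \cite{ghio}. Throughout, $c$ and $C$ are positive constants that depend only on $(L,\kappa,\eta)$ and may change between occurrences, and $d$ exceeds such a constant.

Fix an output resolution $0<\tau\le\kappa^{-1/2}$. Divide $[0,\kappa]$ and $[\kappa,\kappa+\tau^{-2}]$ into the fewest equal steps of length at most $\Delta$, with grid points $\gamma_i$. We are given measurable functions $m^\theta_{\gamma_i}$, whose error is
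\[
\delta_\theta^2=\sum_i(\gamma_{i+1}-\gamma_i)\,\E\bigl|m^\theta_{\gamma_i}(b_{\gamma_i})-m_{\gamma_i}(b_{\gamma_i})\bigr|^2 .
\]
The learned reverse diffusion is the Euler scheme with drift $m^\theta$. The routine $\mathrm{Denoise}(b)$ starts this scheme from $b$ at precision $\kappa$, stops at a point $b'$ at precision $\kappa+\tau^{-2}$, and returns $\tau^2(b'-b)$. With the exact reverse diffusion, it would return $x+\tau g$ with $x\sim\mu_{\kappa,b}$. The sampler has $n$ levels and $n'$ steps per level.

\begin{enumerate}
\item Draw a Brownian motion and form the weakened data $h^a=ah+Q^{1/2}(W_a-aW_1)$ for $a=1/n,2/n,\dots,1$.
\item Run the learned reverse diffusion from $b=0$ at precision $0$ up to precision $\kappa$. Let $\widehat x$ be the result of applying $\mathrm{Denoise}$ to its endpoint.
\item For $a=1/n,2/n,\dots,1$, set $D=\kappa-aQ$ and repeat $n'$ times, with fresh $g$,
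\[
\widehat x\leftarrow\mathrm{Denoise}\bigl(h^a+D\widehat x+(D-\tau^2D^2)^{1/2}g\bigr).
\]
\end{enumerate}
The output is the last value of $\widehat x$.

\section{Literature Review}

Posterior sampling from a diffusion prior is hard under cryptographic assumptions \cite{gupta}. For worst-case operators and data, it is hard even for the uniform prior on the hypercube \cite{bruna,moitra}, which satisfies Assumption~\ref{ass:prior}. Bruna and Han \cite{bruna} give a positive result under restrictions on the signal-to-noise ratio and the condition number. The closest result for learned scores is due to Xun, Gupta, and Price \cite{xgp}. They treat every operator, for strongly log-concave priors and $L^4$-accurate scores, and they allow local log-concavity when a good initial estimate is supplied. We take from them the annealing through noisier copies of the data. Our inner step is a plug-and-play step \cite{coeurdoux,xuchi,wu}, made unbiased by the auxiliary variable of \cite{marnissi}.

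For random designs, previous sampling theory concerns explicit product priors. Following \cite{ams}, Montanari and Wu \cite{mw} obtain Wasserstein error $o(\sqrt d)$, and Cui, Yu, and Liu \cite{cui} obtain relative entropy $o(d)$. Neither bound implies closeness in total variation. State evolution is known for VAMP with nonseparable denoisers \cite{fletcher}, but it describes point estimates to accuracy $o(\sqrt d)$. The fixed-point equation that we use is the expectation-consistent form of the Thouless--Anderson--Palmer (TAP) equation \cite{opper}. Local convexity of TAP free energies has been proved for product priors and Gaussian matrices \cite{celentano,cflm}.

Total variation guarantees are known for spherical spin glasses \cite{hmp,hmrw} and for the Sherrington--Kirkpatrick model \cite{davies1,davies2,hou,du}. We use three ideas from this work. Annealing under a weak Poincar\'e inequality comes from \cite{hmrw}. The Jarzynski weight of a diffusion with TAP drift comes from \cite{davies1}. The transfer of a Poincar\'e inequality from an approximate diffusion to the exact one comes from \cite{davies2}. We also use Bolthausen's conditioning method \cite{bolthausen}, the variance decomposition of \cite{cheneldan}, and integration by parts on a compact group \cite{pastur,chatterjee}.

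In this work, the prior has no explicit form, so coordinatewise cavity computations are unavailable. Three arguments replace them. We show that the nearby Jacobians of any Lipschitz Bayes denoiser differ only along a set of small Gaussian width, which gives local stability. We use the symmetry of the third cumulant to prove trace identities with error $O(1)$, although the Jacobian depends on the operator. Finally, we choose the noise schedule by a feedback equation under which a bias would make a relative entropy negative.

\section{Posterior Stability Theory}

Assumptions~\ref{ass:op}--\ref{ass:slope} hold throughout this section. We first show that an operator-adapted correction is well posed. We then compare the diffusion that it drives with the exact one, and finally bound the error of the sampler. The correction is used only in the analysis.

Fix $a\in[0,1]$. Let $\Lambda_s$, $s\in[0,2]$, be the piecewise linear path through $\Lambda_0=0$, $\Lambda_1=a\Lambda$, and $\Lambda_2=\kappa I$. Put
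\[
Q_s=O\Lambda_sO^\top,\qquad h_s=Q_sX+\int_0^s\dot Q_u^{1/2}\,dW_u ,
\]
and let $P$ be the joint law of $O$ and $(h_s)$. Then $h_1$ plays the role of $h^a$, and $X$ has law $\mu_{\kappa,h_2}$ given the whole path. In its own filtration, $h_s$ has drift $\dot Q_s\E[X\mid O,h_s]$. We approximate this conditional mean by $m_\gamma(b)$, where $b$ solves
\begin{equation}\label{eq:tap}
b+(Q_s-\gamma)\,m_\gamma(b)=h_s .
\end{equation}
Thus, the denoiser is applied to its own output after a likelihood gradient step.

Let $\bar\gamma_s$ be the fixed point of $\Psi_{\Lambda_s}\circ\Phi$, which is unique by Lemma~\ref{lem:scalar}, and let $\bar v_s=\mmse(\bar\gamma_s)$ and $p_s=-\mmse'(\bar\gamma_s)$. Starting from $\gamma^0=0$ and $b^0=0$, the VAMP iterates $b^j=b^j(s,O,h)$ are defined by
\begin{gather*}
v_j=\mmse(\gamma^j),\quad \pi_j=\Phi(\gamma^j),\quad \gamma^{j+1}=\Psi_{\Lambda_s}(\pi_j),\quad S_j=\frac{(\Lambda_s+\pi_j)^{-1}}{\tr(\Lambda_s+\pi_j)^{-1}},\\
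f^j=m_{\gamma^j}(b^j)/v_j-b^j,\qquad b^{j+1}=OS_jO^\top(h+f^j)-f^j .
\end{gather*}
Given $(v,\gamma,b)$, we also write
\begin{equation}\label{eq:mat}
B=Q_s-\gamma,\quad S=(I+vB)^{-1},\quad T=BS,\quad K=\Sigma_\gamma(b)-v,\quad J=(I+TK)^{-1}.
\end{equation}
These matrices satisfy $I+B\Sigma_\gamma(b)=S^{-1}J^{-1}$.

\begin{definition}
Given $C_0,c_0,r_0,\iota,k$, a triple $(s,O,h)$ is \emph{good} if the following hold at $(v,\gamma,b)=(\bar v_s,\bar\gamma_s,b^k)$.
\begin{enumerate}
\item[(G1)] $|h|,|b|\le C_0\sqrt d$ and $|b+Bm_\gamma(b)-h|\le\iota\sqrt d$.
\item[(G2)] $\Gamma+\Gamma B\Gamma\succeq c_0\Gamma^2$ for every $\Gamma$ in the convex hull of the matrices $\Sigma_{\gamma'}(b')$ with $\gamma'\in[0,\kappa]$, $|\gamma'-\gamma|\le r_0$, and $|b'-b|\le r_0\sqrt d$.
\item[(G3)] $|\tr K|\le\iota$, $|\tr K^2-(p_s-v^2)|\le\iota$, and $|\tr(UJ)-\tr U|\le\iota$ for $U\in\{I,T^2,K^2,S^2,S^2Q\}$.
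\end{enumerate}
\end{definition}

\begin{remark}\label{rem:inv}
Condition (G2) gives $\|(I+B\Gamma)^{-1}\|\le1+\|B\|/c_0$. Indeed, if $(I+B\Gamma)u=u'$, then $c_0|\Gamma u|^2\le\ip{\Gamma u}{u'}$. The condition survives, with constant $c_0/2$, a change of $B$ by at most $c_0/2$ in operator norm.
\end{remark}

\begin{proposition}\label{prop:good}
There are $C_0,c_0,r_0>0$, depending only on $(L,\kappa,\eta)$, with the following property. For every $\iota>0$, there are $k$ and $d_0$, depending only on $(L,\kappa,\eta,\iota)$, such that $(s,O,h_s)$ is good with probability at least $1/2$ for every $s\in[0,2]$ and $d\ge d_0$.
\end{proposition}

Appendix~\ref{app:good} proves Proposition~\ref{prop:good}. The proposition has errors of order $\iota\sqrt d$. The next theorem improves them to order one.

\begin{theorem}\label{thm:guide}
There is a field $\beta_s(O,h)$, $C$-Lipschitz in $h$ and bounded by $C\sqrt d$, with the following property. Let $\widehat P$ be the joint law of $O$ and the solution of
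\[
dh_s=\dot Q_s\,\beta_s(O,h_s)\,ds+\dot Q_s^{1/2}\,dW_s,\qquad h_0=0,
\]
and let $\ell=\log(dP/d\widehat P)$. Then $\KL(P\|\widehat P)\le C$, and
\begin{equation}\label{eq:tails}
P(|\ell|>Ct)+\widehat P(|\ell|>Ct)\le e^{-t}\qquad\text{for }1\le t\le cd .
\end{equation}
Moreover, there is a deterministic schedule $\gamma_s$ such that, with $P$-probability at least $1-e^{-cd}$, for all $s$ the vector $\beta_s(O,h_s)$ equals $m_{\gamma_s}(b)$ for a solution $b$ of \eqref{eq:tap} with $\gamma=\gamma_s$.
\end{theorem}

Appendix~\ref{app:guide} contains the proof. By Girsanov's theorem, the entropy bound says that
\[
\int_0^2\E\bigl|\dot Q_s^{1/2}\bigl(\beta_s(O,h_s)-\E[X\mid O,h_s]\bigr)\bigr|^2ds\le C .
\]
The two-sided bound \eqref{eq:tails} lets us carry a functional inequality from $\widehat P$ to $P$.

\begin{theorem}\label{thm:wpi}
For $e^{-cd}\le\varepsilon\le1/2$ and every measurable $f=f(O,h_1,X)$ with $|f|\le1$,
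\[
\E\Var(f\mid O,h_1)\le\varepsilon^{-C}\,\E\Var(f\mid O,h_1,h_2)+\varepsilon .
\]
\end{theorem}

The expectation on the right is the averaged Dirichlet form of the exact plug-and-play chain at level $a$. We prove Theorem~\ref{thm:wpi} in Appendix~\ref{app:wpi}. It gives our main result.

\begin{theorem}\label{thm:main}
There are constants $C_1,C_2,C_3$ such that the following holds for $e^{-cd}\le\varepsilon\le1/2$. With $n=\lceil C_1d\rceil$, $n'=\lceil(d/\varepsilon)^{C_2}\rceil$, and $\Delta=(\varepsilon/d)^{C_3}$, the sampler makes at most $\tau^{-2}(d/\varepsilon)^C$ evaluations of $m^\theta$, and
\begin{equation}\label{eq:main}
\E_{A,y}\TV\bigl(\operatorname{Law}(\widehat x\mid A,y),\ \mu^y*\mathcal N(0,\tau^2I)\bigr)\le\varepsilon+(d/\varepsilon)^C\,\delta_\theta .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. It controls recovery in all norms simultaneously. Let $\|\cdot\|_*$ be any norm, such as a Hilbert-scale norm of \cite{mm}, and suppose that some estimator is within $R$ of $X$ with probability $1-\epsilon$. The truth and a posterior draw have the same law given the data. The triangle inequality therefore bounds the probability that $\|\widehat x-X\|_*>2R+R'$ by the sum of $2\epsilon$, the probability that $\tau\|g\|_*>R'$, and the right side of \eqref{eq:main}.

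\section{Examples}

We verify the assumptions in three settings.

\subsection{Example 1: Dependent Non-Log-Concave Priors}

After centering and scaling, Assumption~\ref{ass:prior} holds for products of arbitrary laws on blocks of bounded diameter, provided that the variance per coordinate is bounded below. It holds for finite-state Markov chains with transition probabilities bounded below, whose correlations decay geometrically under every choice of one-site weights. It holds for ferromagnetic Ising models on boxes of $\mathbb Z^2$ at every temperature above the critical one, since external fields only decrease their covariances \cite{dss}. The class also contains the uniformly strongly log-concave laws, and it is closed under rotations and Gaussian smoothing.

\subsection{Example 2: Gaussian Measurements}

Let $A$ have $\lfloor\alpha d\rfloor$ rows of independent $\mathcal N(0,1/d)$ entries, with $\alpha$ and $\sigma$ fixed. Suppose that
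\begin{equation}\label{eq:gauss}
|\mmse'(\gamma)|\,\min\Bigl\{\frac{\gamma^2}\alpha,\ \frac\alpha{(\sigma^2+\mmse(\gamma))^2}\Bigr\}\le1-2\eta\qquad\text{for all }\gamma\ge0 .
\end{equation}
Then Assumptions~\ref{ass:op} and~\ref{ass:slope} hold conditionally on the singular values, with probability tending to one.

To see this, write $\Lambda'=a\Lambda+t$ with $0\le a\le1$ and $t\ge0$. At a fixed point $\gamma$, put $v=\mmse(\gamma)$, $q=\tr(\Lambda'+\Phi(\gamma))^{-2}\ge v^2$, and $\rho=1/v^2-1/q$. One minus the slope equals $(q/v^2)(1-\rho|\mmse'(\gamma)|)$. The Marchenko--Pastur equation and its derivative give, uniformly,
\[
\gamma=t+\frac{a\alpha}{\sigma^2+av}+o(1),\qquad \rho=\frac{a^2\alpha}{(\sigma^2+av)^2}+o(1).
\]
Hence $\rho$ is at most the minimum in \eqref{eq:gauss} plus $o(1)$, as required.

The Jacobian of the denoiser $u\mapsto m_\gamma(\gamma u)$ has mean squared Frobenius norm $d\gamma^2|\mmse'(\gamma)|$. Condition \eqref{eq:gauss} therefore holds at every fixed noise level once the number of measurements exceeds the supremum of this quantity by a factor $(1-2\eta)^{-1}$.

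\subsection{Example 3: Smoothing Operators at Small Noise}\label{sec:smooth}

Fix $\tau\le1$, and let the signal be $X+\tau g$, so that its prior is the early-stopped diffusion prior. Let $Q=O\Lambda O^\top$ have arbitrary norm, and put $F=(I+\tau^2Q)^{-1}$. As an observation of $X$, the data have precision $QF\preceq\tau^{-2}$ and sufficient statistic $Fh$. We run the sampler on this problem with $\kappa=\tau^{-2}$ and return
\[
F(\widehat x+\tau^2h)+\tau(F-F^2)^{1/2}g .
\]
Given $X$ and $y$, the signal has law $\mathcal N(F(X+\tau^2h),\tau^2F)$. The returned vector therefore satisfies \eqref{eq:main} with the exact posterior of the signal as target, whenever $QF$ satisfies Assumption~\ref{ass:slope}.

By the slope formula in Lemma~\ref{lem:scalar}, this is the case for \emph{every} prior satisfying Assumption~\ref{ass:prior} as soon as
\[
\Tr\bigl(\tau^2Q(I+\tau^2Q)^{-1}\bigr)\le c(L,\tau)\,d .
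\]
If the singular values satisfy $s_j\le s_1j^{-r}$ for some $r>0$, it suffices that $s_1/\sigma\le c(L,\tau,r)\,d^{\,r}$. The constants in \eqref{eq:main} then depend only on $L$ and $\tau$.

\section{Conclusion}

For operators in generic position, learned unconditional scores suffice for polynomial-time posterior sampling from dependent, non-log-concave priors, provided that the denoisers are Lipschitz and a scalar map has no phase transition. Several questions remain. We do not prove that Assumption~\ref{ass:slope} is necessary. The exponents are not optimized, and the score error must be inverse polynomial. The proof also uses the randomness of the singular vectors in an essential way, so it does not cover a fixed convolution operator.

\appendix

\section{Proof of Proposition~\ref{prop:good}}\label{app:good}

We use two standard concentration facts.
\begin{enumerate}
\item[(F1)] Consider a diffusion on a time interval of bounded length, with a deterministic start, a $C$-Lipschitz drift, and a bounded deterministic noise coefficient. By Gronwall's lemma, its path in the supremum norm is a $C$-Lipschitz function of the noise in the Cameron--Martin norm. It therefore inherits the Gaussian Poincar\'e and concentration inequalities, with dimension-free constants. In particular, if a set of paths has probability at least $e^{-t}$ with $t\ge1$, then its $C\sqrt t$-neighborhood has probability at least $1-e^{-t}$.
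\item[(F2)] A function on $SO(d)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$ \cite{meckes}.
\end{enumerate}
For $x\sim\mu_{\gamma,b}$, the process $b_t=b+(t-\gamma)x+W_{t-\gamma}$, $t\ge\gamma$, is the reverse diffusion started at $(\gamma,b)$, so (F1) applies to it. Along it, $m_t(b_t)$ is a martingale with diffusion coefficient $\Sigma_t(b_t)$ \cite{cheneldan}.

\begin{lemma}\label{lem:prior}
Let $\gamma\le\kappa+1$, $x\sim\mu_{\gamma,b}$, and $m=m_\gamma(b)$.
\begin{enumerate}
\item[(i)] The vector $x-m$ is subgaussian with variance proxy $L$, and $\Var\ip{x-m}{M(x-m)}\le C\|M\|_F^2$ for symmetric $M$.
\item[(ii)] The derivative of $\Sigma_\gamma(b)$ in $b$ along $u$ has Frobenius norm at most $C|u|$. Also, $|m|+|\partial_\gamma m|+\|\partial_\gamma\Sigma_\gamma(b)\|_F\le C(\sqrt d+|b|)$.
\item[(iii)] For precisions in $[0,\kappa]$, all inner products among the vectors $X$, $b_\gamma$, $m_\gamma(b_\gamma)$ have variance at most $Cd$. So do $\Tr\Sigma_\gamma(b_\gamma)$ and $\Tr\Sigma_\gamma(b_\gamma)^2$.
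\end{enumerate}
\end{lemma}

\begin{proof}
Subgaussianity follows from $\nabla^2\psi_\gamma\preceq L$. By (F1), $z=x+g$ satisfies a Poincar\'e inequality, so $\Var\ip{z-m}{M(z-m)}\le C\,\E|M(z-m)|^2\le C\|M\|_F^2$. The conditional mean of this form given $x$ is $\ip{x-m}{M(x-m)}+\Tr M$. This proves (i).

The derivatives of $\Tr(M\Sigma_\gamma(b))$ along $u$ and in $\gamma$ are the covariances of $\ip{x-m}{M(x-m)}$ with $\ip ux$ and with $-|x|^2/2$. Likewise, $\partial_\gamma m=-\Cov(x,|x|^2/2)$. We have $\Var|x|^2\le C(d+|m|^2)$ by (i), and $|m|\le\E|m_\gamma(b_\gamma)|+L\,\E|b-b_\gamma|$. The Cauchy--Schwarz inequality gives (ii).

Part (iii) follows from (F1) and (ii) for functions of the path $(b_\gamma)_{\gamma\le\kappa}$, and from (i) for $|X|^2$. For the other products, write $X$ as $m_\kappa(b_\kappa)$ plus a term that, given the path, is centered with covariance at most $L$.
\end{proof}

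\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(i)] On $[0,\kappa]$, we have $c\le\mmse\le1$, the derivative $\mmse'$ is $\frac12$-H\"older, and $\Phi$ is nondecreasing and Lipschitz with $1\le\Phi\le C$. The map $\Psi_{\Lambda_s}$ is nondecreasing and Lipschitz on $[\frac12,C]$, with values between the extreme eigenvalues of $\Lambda_s$.
\item[(ii)] For $|v-\bar v_s|\le c$, let $\pi$ solve $\tr(\Lambda_s+\pi)^{-1}=v$, and put $R_s(v)=1/v-\pi$. Then $R_s(\bar v_s)=\bar\gamma_s$. At $\gamma=R_s(v)$, we have $c\preceq S\preceq C$, $\tr S=1$, and $\tr T=0$. The functions $\partial_sR$ and $\rho=-\partial_vR$ are bounded and Lipschitz in $v$. Both $\rho$ and $\tr T^2$ are within constant factors of $\tr\Lambda_s^2-(\tr\Lambda_s)^2$.
\item[(iii)] The fixed point is unique. With $S,T$ evaluated at $(\bar v_s,\bar\gamma_s)$, the slope there and the velocity of the fixed point are
\[
\vartheta_s=(p_s-\bar v_s^2)\tr T^2,\qquad \dot{\bar\gamma}_s=\frac{\tr(S^2\dot Q_s)}{1-\vartheta_s}.
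\]
The sequence $\gamma^j$ is nondecreasing, and $0\le\bar\gamma_s-\gamma^j\le Ce^{-cj}$.
\end{enumerate}
Parts (i) and (ii) and the formula for the slope hold at any fixed point without Assumption~\ref{ass:slope}.
\end{lemma}

\begin{proof}
The quantity $-\mmse'=\E\tr\Sigma_\gamma(b_\gamma)^2$ lies between $\mmse^2$ and $L\mmse$, and $\mmse(0)=1$. This gives the claims on $\mmse$ and $\Phi$, and Lemma~\ref{lem:prior}(ii) gives the H\"older bound. The claims on $\Psi$ follow from $\Psi'=\tr(\Lambda_s+\pi)^{-2}/(\tr(\Lambda_s+\pi)^{-1})^2-1$.

In (ii), $\pi$ is close to $\Phi(\bar\gamma_s)\ge1$, and $S=(Q_s+\pi)^{-1}/v$ and $T=(I-S)/v$. Differentiating $\tr T=0$ gives $\rho=\tr T^2/\tr S^2$ and $\partial_sR=\tr(S^2\dot Q_s)/\tr S^2$. The eigenvalues of $T$ have mean zero and are a bi-Lipschitz function of those of $\Lambda_s$, so the two empirical variances are comparable.

The map $\Psi_{\Lambda_s}\circ\Phi$ takes values in $[0,\kappa]$ and meets the diagonal only with slope less than one, so it has exactly one fixed point. The two formulas follow from $\Phi'=p_s/\bar v_s^2-1$, $\Psi'=\bar v_s^2\tr T^2$, and $\partial_s\Psi=\tr(S^2\dot Q_s)$. Monotonicity gives $\gamma^j\le\gamma^{j+1}\le\bar\gamma_s$. As $t$ runs over $[0,1]$, the fixed point for the spectrum $t\Lambda_s$ moves from $0$ to $\bar\gamma_s$ with speed at most $C\tr\Lambda_s$. It equals $\gamma^j$ for some $t$, and then
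\[
\gamma^{j+1}-\gamma^j=\Psi_{\Lambda_s}(\pi_j)-\Psi_{t\Lambda_s}(\pi_j)\ge c(1-t)\tr\Lambda_s\ge c(\bar\gamma_s-\gamma^j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:width}
Let $\gamma\le\kappa$, $|b|\le C\sqrt d$, and $r\le1/4$. With the supremum over $\gamma'\ge0$ and $b'$ such that $|\gamma'-\gamma|\le r$ and $|b'-b|\le r\sqrt d$,
\[
\E_g\sup\bigl|(\Sigma_{\gamma'}(b')-\Sigma_\gamma(b))g\bigr|\le Cr^{1/4}\sqrt d .
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt r$ and $t'=\gamma+t-\gamma'$. Let $\nu$ be the law of $z=b'+t'x+W_{t'}$ with $x\sim\mu_{\gamma',b'}$, and let $\nu_0=\mathcal N(b,tI)$. Convexity of relative entropy gives
\[
\KL(\nu\|\nu_0)\le Cd\,(r^2/t+t+r^2/t^2)\le Cd\sqrt r .
\]
The matrix $\Sigma_{\gamma'}(b')-\E_\nu\Sigma_{\gamma+t}(z)$ is the covariance of $m_{\gamma+t}(z)$, so its norm is at most $t'L^2$. Write $Y(z)=\Sigma_{\gamma+t}(z)-\Sigma_\gamma(b)$. Lemma~\ref{lem:prior}(ii) gives $\E_\nu\|Y(z)\|_F\le Cr^{1/4}\sqrt d$. It remains to bound $\E_g\sup_\nu\E_\nu F$ for $F=|Y(z)g|-\|Y(z)\|_F$.

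For fixed $z$, the function $F$ is $L$-Lipschitz in $g$ and has nonpositive mean. The Donsker--Varadhan and Jensen inequalities give, for $\lambda>0$,
\[
\E_g\sup_\nu\E_\nu F\le\lambda^{-1}\bigl(Cd\sqrt r+\log\E_{\nu_0}\E_ge^{\lambda F}\bigr)\le Cd\sqrt r/\lambda+\lambda L^2/2 .
\]
Take $\lambda=r^{1/4}\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:free}
For $0<\epsilon<M$, there are $c'>0$ and $n_0$ with the following property. If $n\ge n_0$, and the $n\times n$ matrices $E_1,E_2$ satisfy $\epsilon\preceq E_i\preceq M$ and $\tr E_i^{-1}\le v$, then $E_1+OE_2O^\top\succeq1/v-\epsilon$ with probability at least $1-e^{-c'n}$ for Haar $O$.
\end{lemma}

\begin{proof}
We start with the limiting inequality, which is in the spirit of \cite{lehner}. Let $a_1,a_2$ be free, positive, and invertible, with inverses of trace at most $v$. By Cauchy--Schwarz, $a_i$ dominates $1/v$ times the projection onto the constants in its own $L^2$ space. On the free product Hilbert space, it therefore dominates $1/v$ times the projection onto the words that do not begin with the letter $i$. These two projections sum to at least the identity, so $a_1+a_2\succeq1/v$.

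By (F2), it suffices to prove the lemma with error $\epsilon/2$ and probability tending to one, along a subsequence of any sequence of instances. We use strong asymptotic freeness \cite[Section 4.2]{fsw}: for a GOE matrix $G$ and uniformly bounded deterministic matrices, the spectrum of a fixed self-adjoint polynomial is, almost surely for large $n$, within any fixed distance of the spectrum obtained by replacing $G$ with a free semicircular element.

Let $q$ be the quantile function of the spectrum of $E_2$, extended by $\epsilon$ to the left of $0$. For small $\alpha$, let $q_\alpha(u)$ be its average over $[u-2\alpha,u-\alpha]$. Let $f$ be $q_\alpha$ composed with the semicircle distribution function. By the semicircle law, with probability tending to one the ordered eigenvalues of $f(G)$ are at most those of $E_2$. Since $G$ has Haar eigenvectors, we can couple so that $OE_2O^\top\succeq f(G)$ on this event. By Jensen's inequality, the semicircle integral of $1/f$ is at most $v+2\alpha/\epsilon$. For fixed $\alpha$, the functions $f$ are bounded and equi-Lipschitz, so along a subsequence one polynomial approximates them on $[-3,3]$ to any given accuracy. Apply strong freeness and the limiting inequality, with $\alpha$ small.
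\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
We show that, for a suitable fixed $k$, the probability tends to one along a subsequence of any sequence of instances with $d\to\infty$. We may assume that all $\gamma^j$ and $\pi_j$ converge. We write $u\approx u'$ if $|u-u'|/\sqrt d\to0$ in probability. We write $o_k(1)$ for a quantity that, with probability tending to one, is bounded by a number that does not depend on the instances and tends to zero as $k\to\infty$. We may take $h_s=Q_sX+O\Lambda_s^{1/2}w$ with $w$ standard Gaussian.

\emph{Step 1: conditioning.}
Take Brownian motions $Z,\Xi$ such that $X,w,Z,\Xi$ are independent, and define
\begin{align*}
\zeta^j&=Z_{\gamma^j},&\xi^j&=\bigl(m_{\gamma^j}(\gamma^jX+\zeta^j)-X\bigr)/v_j-\zeta^j,\\
\tilde\xi^j&=\Xi_{\pi_j},&\tilde\zeta^{j+1}&=S_j(\Lambda_s^{1/2}w+\tilde\xi^j)-\tilde\xi^j .
\end{align*}
Both families satisfy
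\begin{equation}\label{eq:gram}
\E\ip{\zeta^i}{\zeta^j}=d\,\gamma^{i\wedge j},\qquad \E\ip{\xi^i}{\xi^j}=d\,\pi_{i\wedge j},\qquad \E\ip{\xi^i}{\zeta^j}=0 .
\end{equation}
For the first family, let $e^j=v_j(\xi^j+\zeta^j)$ be the denoising error. The martingale property gives $\E\ip{e^i}{e^j}=d\,v_{i\vee j}$, and Gaussian integration by parts gives $\E\ip{e^i}{\zeta^j}=d\,v_i\gamma^{i\wedge j}$. For the second, use $\tr S_j=1$ and $S_j(\Lambda_s+\pi_j)=\gamma^{j+1}+\pi_j$. All these inner products have variance $O(d)$, by Lemma~\ref{lem:prior}(iii) and Gaussianity.

Consider the list $\xi^0,\zeta^1,\xi^1,\dots,\xi^{k-1},\zeta^k$ and its tilde version. The associated variance increments are $\pi_0=1,\ \gamma^1-\gamma^0,\ \pi_1-\pi_0,\dots$. If one of them tends to zero, so do all later ones, since $\Phi$ and $\Psi$ are Lipschitz. In that case, cut both lists just before it. Apply Gram--Schmidt to the two lists, obtaining frames $(u_i)$ and $(\tilde u_i)$, and let $V$ be the span of the $u_i$. Draw $O$ uniformly among the rotations with $O\tilde u_i=u_i$ for all $i$.

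At each stage, one of $u_i,\tilde u_i$ is determined by $X$, $w$, and the earlier vectors. The other contains a fresh Brownian increment, so it is uniform on the unit sphere orthogonal to its predecessors. This is the rule for revealing a Haar matrix by adaptive queries. Hence $O$ is Haar and independent of $(X,w)$. By \eqref{eq:gram}, $O\tilde\xi^j\approx\xi^j$ and $O\tilde\zeta^{j+1}\approx\zeta^{j+1}$ for $j<k$. Induction in the VAMP recursion gives
\[
b^j\approx\gamma^jX+\zeta^j,\qquad f^j\approx\pi_jX+\xi^j\qquad(j\le k).
\]
In particular, $|f^k-f^{k-1}|=o_k(1)\sqrt d$. The last VAMP step then reads $S^{-1}(b^k+f^k)=h_s+f^k+o_k(1)\sqrt d$, which rearranges to (G1).

\emph{Step 2: reduction of (G2) to a net.}
Write $v=\bar v_s$, $p=p_s$, $\pi=\Phi(\bar\gamma_s)$, and $q=\tr(\Lambda_s+\pi)^{-2}$. Put $b^\circ=\gamma^kX+\zeta^k$ and $\Sigma^\circ=\Sigma_{\gamma^k}(b^\circ)$. Assumption~\ref{ass:slope} says that $(p/v^2-1)(q/v^2-1)\le1-\eta$, and hence
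\begin{equation}\label{eq:margin}
1/p+1/q-1/v^2\ge c .
\end{equation}
We choose a small $t>0$ first, then $r_0$, and then $k$. Define
\[
\Gamma^\sharp=\Gamma(I-t\Gamma/p)^{-1},\qquad D_1=\bigl((\Sigma^\circ)^\sharp+t^2\bigr)^{-1},\qquad D_2=Q_s+\pi-t/q .
\]
Then $\tr D_i^{-1}=v+t+O(t^2)+o_k(1)$. Let $v'=v+t+Ct^2$, with $C$ large enough that $\tr D_i^{-1}\le v'-t^2$. It suffices to prove, for $\Gamma$ as in (G2) and unit $z$ in its range, that
\begin{equation}\label{eq:goal}
\ip z{(\Gamma^\sharp)^{-1}z}+\ip z{D_2z}\ge1/v'-Ct^2,
\end{equation}
where inverses are taken on the range. Indeed, $B=Q_s+\pi-1/v$, so \eqref{eq:margin} and \eqref{eq:goal} give
\[
\ip z{(\Gamma^{-1}+B)z}\ge t/p+t/q+1/v'-1/v-Ct^2\ge ct-Ct^2,
\]
which is (G2).

Let $Y=\Gamma^\sharp-(\Sigma^\circ)^\sharp=(I-t\Sigma^\circ/p)^{-1}(\Gamma-\Sigma^\circ)(I-t\Gamma/p)^{-1}$. Since $\Gamma^\sharp\preceq D_1^{-1}+Y^2/t^2$,
\[
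\ip z{(\Gamma^\sharp)^{-1}z}\ge\min_{x}\ \ip{z-Yx}{D_1(z-Yx)}+t^2|x|^2 .
\]
We may assume that the left side is at most $1/v'$. The minimizer then satisfies $|x|\le C/t$ and $|z-Yx|\le C$. Lemma~\ref{lem:width}, with $r=2r_0$, bounds the Gaussian width of $\{(\Gamma-\Sigma^\circ)x:|x|\le1\}$, where $\Gamma$ ranges over the convex hull. By Sudakov's inequality, the possible vectors $Yx$ have a $t^4$-net $\mathcal N$ that depends only on $b^\circ$, consists of vectors of norm at most $C_t$, and satisfies $\log|\mathcal N|\le C_t\sqrt{r_0}\,d$. Since $\|D_1\|\le t^{-2}$, it is enough to show that
\begin{equation}\label{eq:goal2}
\ip{z-u}{D_1(z-u)}+\ip z{D_2z}\ge1/v'-Ct^2\qquad\text{for all }u\in\mathcal N,\ |z|=1 .
\end{equation}

\emph{Step 3: the revealed directions.}
By \eqref{eq:gram}, $V$ has an orthogonal decomposition $V_\zeta\oplus V_\xi\oplus\R e\oplus\R e'$, with $e,e'$ unit vectors, whose four parts are spanned, up to vanishing errors, by
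\[
\zeta^j-\frac{\gamma^j}{\gamma^k}\zeta^k,\qquad \xi^j-\frac{\pi_j}{\pi_{k-1}}\xi^{k-1},\qquad \zeta^k+\xi^{k-1},\qquad \pi_{k-1}\zeta^k-\gamma^k\xi^{k-1}.
\]
Vectors of limiting norm zero are omitted. If $\gamma^k\to0$, then $V_\zeta$ and $e'$ are absent.

The vectors of the first type are values of a Brownian bridge, independent of $(X,\zeta^k)$. Also, $e=(m_{\gamma^k}(b^\circ)-X)/\sqrt{vd}+o_k(1)$, and $X$ has law $\mu_{\gamma^k,b^\circ}$ given $b^\circ$. By Lemma~\ref{lem:prior}(i), the compression of $D_1^{-1}$ to $V_\zeta\oplus\R e$ is diagonal up to $o_k(1)$. Its entries are $\tr D_1^{-1}$ on $V_\zeta$ and $\tr(D_1^{-1}\Sigma^\circ)/v=p/v+O(t)$ on $e$. By subgaussianity and a union bound, every $u\in\mathcal N$ has projection of norm at most $C_tr_0^{1/4}+o_k(1)$ on this subspace.

Under $O^\top$, the other three types become their tilde versions. A covariance computation shows that these three Gaussian families are independent, with covariance matrices proportional to $I$, $S_{k-1}$, and $\Lambda_sS_{k-1}$, respectively. The compression of $D_2^{-1}$ to $V_\xi\oplus\R e\oplus\R e'$ is therefore asymptotically diagonal. Its entries are the averages of $(\lambda+\pi-t/q)^{-1}$ over the eigenvalues $\lambda$ of $\Lambda_s$, with weights proportional to
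\[
1,\qquad 1/(\lambda+\pi_{k-1}),\qquad \lambda/(\lambda+\pi_{k-1}).
\]
The first average is $\tr D_2^{-1}$, and the second is $q/v+O(t)+o_k(1)$. The third is at most $\tr D_2^{-1}$ by Chebyshev's sum inequality.

If the compression of $D^{-1}$ to a subspace is at most $H\succ0$, then $D\succeq H^{-1}\oplus0$. Writing $P_E$ for the projection onto $E$, we obtain $D_i'=D_i-\Pi_i\succeq0$, where
\[
\Pi_1=\frac{P_{V_\zeta}}{v'}+\frac{ee^\top}{p/v+Ct},\qquad \Pi_2=\frac{P_{V_\xi\oplus\R e'}}{v'}+\frac{ee^\top}{q/v+Ct}.
\]
By \eqref{eq:margin}, $\Pi_1+\Pi_2\succeq P_V/v'$ for small $t$. For small $r_0$ and large $k$, it follows that
\begin{equation}\label{eq:finite}
\ip{z-u}{\Pi_1(z-u)}+\ip z{\Pi_2z}\ge|P_Vz|^2/v'-t^2 .
\end{equation}

\emph{Step 4: the remaining directions.}
Define the nonnegative quadratic forms
\[
E_1^u(z)=\min_{x\in V+\R u}\ip{z+x}{D_1'(z+x)},\qquad E_2(z)=\min_{x\in V}\ip{z+x}{D_2'(z+x)} .
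\]
They depend only on the projection of $z$ onto $V^\perp$. Their matrices are at most $D_1$ and $D_2$, and differ from these by rank at most $4k+1$. On $V^\perp$, the inverses of $E_1^u+t^2$ and $E_2+t^2$ thus have normalized trace at most $v'$ for large $d$.

Given $(X,w,Z,\Xi)$, the first form is deterministic and the second is a Haar conjugate of a deterministic form. By Lemma~\ref{lem:free}, $E_1^u+E_2\succeq1/v'-3t^2$ on $V^\perp$, except with probability $e^{-c_td}$, where $c_t$ does not depend on $k$ or $r_0$. For small $r_0$, a union bound over $\mathcal N$ applies. Adding \eqref{eq:finite} proves \eqref{eq:goal2}, with $c_0$ and $r_0$ independent of $k$ and $\iota$.

\emph{Step 5: traces.}
By Lemmas~\ref{lem:prior} and~\ref{lem:scalar}, $K$ is within $o_k(1)\sqrt d$ of $K^\circ=\Sigma^\circ-\tr\Sigma^\circ$ in Frobenius norm, and the first two claims of (G3) follow. Given $(X,w,Z,\Xi)$, the matrix $O$ can be generated from an independent Haar matrix by at most $2k$ plane rotations. This change of bounded rank does not affect limits of normalized traces.

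Bounded deterministic matrices and Haar conjugates of such matrices are asymptotically free \cite{cs}. Since $\tr T=\tr K^\circ=0$, we obtain, for fixed $j\ge1$ and each $U$ in (G3),
\[
\tr\bigl(U(TK)^j\bigr)=o_k(1),\qquad \|(TK)^j\|_F^2/d=\vartheta_s^{\,j}+o_k(1).
\]
Now $J=\sum_{i<j}(-TK)^i+(-TK)^jJ$, and $\|J\|\le C$ by Remark~\ref{rem:inv}. Hence $|\tr(UJ)-\tr U|\le C(1-\eta)^{j/2}+o_k(1)$. Choose $j$ and then $k$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:guide}}\label{app:guide}

If $a\Lambda$ is scalar, then every $Q_s$ is a scalar $\gamma_s$, and $\E[X\mid O,h_s]=m_{\gamma_s}(h_s)$. The construction below then applies with $v_s=\bar v_s$ in place of Step 2. It gives $\ell=0$ on the event $\mathcal A$ of Step 4, and the conclusions follow as in Steps 4 and 5. We therefore assume that $a\Lambda$ is not scalar, so that $\rho>0$ for $0<s<2$.

\begin{proof}
\emph{Step 1: the local solution.}
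We fix a small constant $r_1$, then $\iota$ much smaller than $r_1$, then $k$ from Proposition~\ref{prop:good}. Give triples the distance
\[
|s-s'|+\|O-O'\|+|h-h'|/\sqrt d,
\]
and let $\cG^r$ be the open $r$-neighborhood of the good triples. Near them, $b^k/\sqrt d$ is Lipschitz, with a constant depending on $k$. Choose $r\le\iota^2$ so that it varies by at most $\iota$ over distance $4r$.

Let $(s,O,h)\in\cG^{4r}$, $v=\bar v_s+z$ with $|z|\le r_1$, and $\gamma=R_s(v)$. Consider the map $b\mapsto b+Bm_\gamma(b)$ on the ball of radius $r_0\sqrt d/2$ around $b^k$. Its increments have the form $(I+B\Gamma)(b-b')$, where $\Gamma$ is covered by (G2) for a nearby good triple. By Remark~\ref{rem:inv}, the map is open and has a $C$-Lipschitz inverse. Its image thus contains a ball of radius $c\sqrt d$ around the image of $b^k$. By (G1), equation \eqref{eq:tap} with right side $h$ has exactly one solution $b$ in the ball, and
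\[
|b-b^k|\le C(\iota+|\gamma-\bar\gamma_s|)\sqrt d\le C(\iota+\rho|z|)\sqrt d .
\]
By the implicit function theorem, $b$ is smooth in $(\gamma,O,h)$ and piecewise smooth in $s$, and $b/\sqrt d$ is locally $C$-Lipschitz in $(O,h)$ for the distance above.

Evaluate \eqref{eq:mat} at this solution and define
\[
\omega=\tr K,\qquad [U]=\frac{\tr(UJ)}{\tr J},\qquad \phi=\frac{[S^2\dot Q_s]}{1-[K^2][T^2]} .
\]
Condition (G3) and Lemmas~\ref{lem:prior}(ii) and~\ref{lem:scalar} show that both denominators are bounded below, and that
\begin{equation}\label{eq:crude}
\omega=-z+O(\rho|z|+\iota),\qquad \phi=\dot{\bar\gamma}_s+O(|z|+\iota).
\end{equation}
The constants in \eqref{eq:crude} do not depend on $\iota$, $k$, or $r$.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\cG^{2r}$ and to $0$ outside $\cG^{3r}$. Products with $\chi$ are extended by zero. For fixed $(s,v)$, the functions $\chi\omega$, $\chi\phi$, and $\chi m_\gamma(b)/\sqrt d$ are bounded and Lipschitz in $(O,h)$.

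For fixed $s$, every $1$-Lipschitz function of $(O,h_s)$ is subgaussian under $P$, with variance proxy $C/d$. To see this, represent $h_s$ as $Q_sb_\kappa/\kappa+O(\Lambda_s-\Lambda_s^2/\kappa)^{1/2}g$. Apply (F1) given $O$, and (F2) to the conditional mean. The distance to the good set has median zero, so it is at most $r/3$ except with probability $e^{-cd}$. On a sufficiently fine time grid of constant size, the path moves by at most $r\sqrt d/3$ within each step, again except with probability $e^{-cd}$. Hence
\begin{equation}\label{eq:stay}
P\bigl((s,O,h_s)\in\cG^r\text{ for all }s\bigr)\ge1-e^{-cd}.
\end{equation}

\emph{Step 2: the schedule.}
Let $\bar\omega(s,v)$ and $\bar\phi(s,v)$ be the $P$-expectations of $\chi\omega$ and $\chi\phi$ at time $s$. They are continuous in $v$, and they satisfy \eqref{eq:crude} for large $d$. For a constant $\lambda\ge1$, we solve
\begin{equation}\label{eq:ode}
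\gamma_s=R_s(v_s),\qquad \dot\gamma_s=\bar\phi(s,v_s)+\lambda\,\bar\omega(s,v_s).
\end{equation}
Subtracting the derivative of $\bar\gamma_s=R_s(\bar v_s)$ turns this into an equation for $z=v_s-\bar v_s$ that satisfies
\[
|\rho\dot z-\lambda z|\le C_*\bigl(|z|+\lambda\rho|z|+\lambda\iota\bigr),
\]
with $C_*\ge1$ independent of $\lambda$ and $\iota$. Take $\lambda=2C_*$. Whenever $|z|\ge2C_*\iota$, we get $z\dot z\ge-C_*\lambda z^2$.

For $\epsilon>0$, solve backward from $z=0$ at time $2-\epsilon$, using Carath\'eodory's existence theorem. The solution satisfies $|z|\le2C_*\iota e^{2C_*\lambda}$. We now fix $\iota$ so that this is less than $r_1/2$, and the solution extends to $(0,2-\epsilon]$. Letting $\epsilon\to0$ and using the Arzel\`a--Ascoli theorem on compact intervals gives a solution on $(0,2)$. The schedule $\gamma_s$ is Lipschitz. It tends to $0$ and $\kappa$ at the endpoints, since it lies between the extreme eigenvalues of $\Lambda_s$. We define
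\[
\beta_s=\chi\,m_{\gamma_s}(b).
\]
From now on, $\iota$, $k$, and $r$ are constants.

\emph{Step 3: trace identities.}
Fix $s$. The matrices $M=KJ$ and $N=JT$ are symmetric and satisfy
\[
J=I-TM,\qquad M=K-KNK,\qquad N=T-TMT .
\]
Let $\cW$ be any of the three expressions
\[
\tr J\tr(UM)-\tr M\tr(UJ)\quad(U=T^2\text{ or }S^2\dot Q_s),\qquad \tr N\tr(K^2J)-\tr J\tr(K^2N).
\]
We claim that, for any constant $C'$, on the event $|X|\le C'\sqrt d$,
\begin{equation}\label{eq:ward}
\E\bigl[\exp\bigl(c\,(d\chi\cW)^2\bigr)\mid X\bigr]\le2 .
\end{equation}

Write $h_s=Q_sX+O\Lambda_s^{1/2}w$ and condition on $(X,w)$. For antisymmetric $H$, let $\partial_H$ be the derivative along $e^{\epsilon H}O$. It acts on $Q_s$, $T$, and $U$ as the commutator with $H$. Differentiating \eqref{eq:tap} gives, with $m=m_\gamma(b)$,
\[
(I+B\Sigma_\gamma(b))\,\partial_Hb=H(h_s-Q_sm)+Q_sH(m-X).
\]
Let $\mathcal K(u)$ be the derivative of $\Sigma_\gamma(b)$ along $u$. Then $\partial_HK$ is a sum of two terms $\mathcal K(A_0Hu)$, with $\|A_0\|\le C$ and $|u|\le C\sqrt d$. Summing over an orthonormal basis of antisymmetric matrices, we have
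\[
\sum_H\Tr(HY)H=\tfrac12(Y^\top-Y),\qquad \sum_H\Tr(HA_1HA_2)=\tfrac12\bigl(\Tr(A_1^\top A_2)-\Tr A_1\Tr A_2\bigr).
\]
Since $\mathcal K$ is the third derivative of $\psi_\gamma$, it satisfies $\mathcal K(u)u'=\mathcal K(u')u$. Expand $A_0Hu$ in coordinates and use the first identity and this symmetry. For bounded $A_1,A_2$, the result is
\begin{equation}\label{eq:third}
\sum_H\Tr\bigl(HA_1\mathcal K(A_0Hu)A_2\bigr)=\tfrac12\Tr\bigl(A_0A_2^\top\mathcal K(A_1^\top u)-A_0A_1\mathcal K(A_2u)\bigr)=O(d),
\end{equation}
where the last step uses Lemma~\ref{lem:prior}(ii).

Take $Y=MU$ for the first two choices of $\cW$, and $Y=NK^2$ for the third. We have
\[
\partial_HM=J^\top(\partial_HK)J-M(\partial_HT)M,\qquad \partial_HN=J(\partial_HT)J^\top-N(\partial_HK)N .
\]
In $\sum_H\Tr(H\partial_HY)$, the terms containing $\partial_HK$ are $O(d)$ by \eqref{eq:third}. The second summation identity evaluates the commutator terms, and we obtain
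\[
\sum_H\Tr(H\,\partial_HY)=\tfrac12d^2\,\cW+O(d).
\]
Invariance of Haar measure gives $\E\sum_H\partial_H\bigl(\Tr(HY)\,\chi\,(\chi\cW)^{2j-1}\bigr)=0$ for $j\ge1$. The operator $\sum_H\Tr(HY)\partial_H$ differentiates along $(Y^\top-Y)/2$, which has bounded operator norm. The derivatives of $\chi$ and $\chi\cW$ in this direction are therefore bounded. It follows that
\[
\E(\chi\cW)^{2j}\le\frac Cd\,\E|\chi\cW|^{2j-1}+\frac{Cj}{d^2}\,\E(\chi\cW)^{2j-2}.
\]
Thus, $d\chi\cW$ has $L^{2j}$ norm at most $C\sqrt j$, which proves \eqref{eq:ward}.

Up to errors bounded by a constant times the sum of the three values $|\cW|$, we now have
\[
\tr M=\omega-[K^2]\tr N,\qquad \tr N=-[T^2]\tr M,\qquad \tr(S^2\dot Q_sM)=[S^2\dot Q_s]\tr M,
\]
where the second relation uses $\tr T=0$. Solving them gives
\begin{equation}\label{eq:linear}
\tr(S^2\dot Q_sM)=\phi\,\omega+\mathcal E_s,
\end{equation}
where $\mathcal E_s$ is bounded and satisfies \eqref{eq:ward} in place of $\cW$.

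\emph{Step 4: the likelihood ratio.}
Fix $O$. Relative to the driftless process $\int\dot Q_s^{1/2}dW_s$, the laws $P$ and $\widehat P$ have log-densities
\[
\psi_\kappa(h_2)\qquad\text{and}\qquad\int_0^2\ip{\beta_s}{dh_s}-\frac12\int_0^2\ip{\beta_s}{\dot Q_s\beta_s}\,ds .
\]
In particular, $\E_P\ell^2\le Cd^2$. Let $\mathcal A$ be the event that the path stays in $\cG^{2r}$. On that set of triples, put $F=\psi_\gamma(b)+\frac12\ip m{Bm}$ and regard it as a function of $(s,\gamma,h)$. Differentiating with \eqref{eq:tap} gives
\begin{gather*}
\nabla_hF=m,\qquad \partial_sF=-\tfrac12\ip m{\dot Q_sm},\qquad \partial_\gamma F=-\tfrac12\Tr\Sigma_\gamma(b),\\
\nabla_h^2F=\Sigma_\gamma(b)JS=vS+SMS .
\end{gather*}
At both endpoints $B=0$, so $F$ starts at $0$ and ends at $\psi_\kappa(h_2)$. It\^o's formula yields, on $\mathcal A$,
\[
\ell=\frac d2\int_0^2\Bigl(v_s\tr(S\dot Q_s)+\tr(S^2\dot Q_sM)-\dot\gamma_s(v_s+\omega)\Bigr)ds .
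\]
Since $\tr S=1$ and $\tr T=0$, the expression $v_s\tr(S\dot Q_s)-v_s\dot\gamma_s$ is the derivative of $\tr\log(I+v_sB)$, which vanishes at both endpoints. Put $\omega^\circ=\chi\omega-\bar\omega$ and $\phi^\circ=\chi\phi-\bar\phi$. By \eqref{eq:ode} and \eqref{eq:linear},
\begin{equation}\label{eq:ell}
\ell=\frac d2\int_0^2\Bigl((\phi^\circ-\lambda\bar\omega)(\omega^\circ+\bar\omega)+\chi\mathcal E_s\Bigr)ds\qquad\text{on }\mathcal A .
\end{equation}

Define $\Theta^2=d\int_0^2\bigl((\phi^\circ)^2+(\omega^\circ)^2\bigr)ds$ and $\Omega=d\int_0^2\chi|\mathcal E_s|\,ds$. Then
\begin{equation}\label{eq:mom}
\E_Pe^{c\Theta^2}\le2,\qquad \E_P\bigl[e^{c\Omega^2};\mathcal A\bigr]\le4 .
\end{equation}
The first bound follows from Step 1 and Jensen's inequality. For the second, note that on $\mathcal A$ the conditional law $\mu_{\kappa,h_2}$ of $X$ gives probability at least $1/2$ to $\{|X|\le C'\sqrt d\}$ for large $C'$. Then use \eqref{eq:ward} and Jensen's inequality.

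Now take expectations in \eqref{eq:ell}. Both sides have $L^2(P)$ norm at most $Cd$, so the complement of $\mathcal A$ is negligible by \eqref{eq:stay}. The variables $\omega^\circ$ and $\phi^\circ$ are centered, and therefore
\[
0\le\KL(P\|\widehat P)\le C-\frac{\lambda d}2\int_0^2\bar\omega^2\,ds .
\]
This proves the entropy bound. It also proves that $d\int\bar\omega^2ds\le C$, so \eqref{eq:ell} gives
\begin{equation}\label{eq:ellbound}
|\ell|\le C(1+\Theta^2+\Omega)\qquad\text{on }\mathcal A .
\end{equation}

\emph{Step 5: tails.}
Let $1\le t\le cd$. Let $\mathcal B$ be the event that the path stays in $\cG^r$ and $\Theta^2+|\ell|\le Ct$. By \eqref{eq:stay}, \eqref{eq:mom}, and \eqref{eq:ellbound}, we have $P(\mathcal B^c)\le Ce^{-t}$. Outside a set of matrices $O$ of probability $Ce^{-t}$, it follows that $P(\mathcal B\mid O)\ge1/2$, and hence $\widehat P(\mathcal B\mid O)\ge e^{-Ct}/2$.

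For such $O$, (F1) shows that with $\widehat P$-probability at least $1-e^{-t}$ the path is within $C\sqrt t$ of a path in $\mathcal B$. The functional $\Theta$ is $C$-Lipschitz in the supremum norm, and $C\sqrt t\le r\sqrt d$. Thus, $\mathcal B'=\mathcal A\cap\{\Theta^2\le Ct\}$ has $\widehat P$-probability at least $1-Ce^{-t}$. For a large constant $C''$, \eqref{eq:mom} and \eqref{eq:ellbound} give
\[
\widehat P(\mathcal B',\ \Omega>C''t)\le\E_P\bigl[e^{C(t+\Omega)};\ \mathcal A,\ \Omega>C''t\bigr]\le e^{-t}.
\]
So $|\ell|\le Ct$ except with probability $Ce^{-t}$ under either law. Multiplying $t$ by a constant gives \eqref{eq:tails}.
\end{proof}

\section{Proof of Theorem~\ref{thm:wpi}}\label{app:wpi}

\begin{proof}
Let $F(O,h_1,h_2)=\int f\,d\mu_{\kappa,h_2}$ and $\mathcal D=\E\Var(f\mid O,h_1,h_2)$. The left side of the claimed inequality is $\mathcal D+\E_P\Var_P(F\mid O,h_1)$. The gradient of $F$ in $h_2$ is the covariance of $f$ and $x$ under $\mu_{\kappa,h_2}$. Hence $|\nabla F|^2\le L$ and $\E_P|\nabla F|^2\le L\mathcal D$.

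Put $\bar F=\E_{\widehat P}[F\mid O,h_1]$. Apply \eqref{eq:tails} at level $t$, then the Poincar\'e inequality (F1) for the guided diffusion on $[1,2]$, and then \eqref{eq:tails} at level $t'$. This gives
\begin{align*}
\E_P(F-\bar F)^2&\le e^{Ct}\,\E_{\widehat P}(F-\bar F)^2+4e^{-t}\le Ce^{Ct}\,\E_{\widehat P}|\nabla F|^2+4e^{-t}\\
&\le CLe^{Ct}\bigl(e^{Ct'}\mathcal D+e^{-t'}\bigr)+4e^{-t}.
\end{align*}
The left side dominates $\E_P\Var_P(F\mid O,h_1)$. Take $t'=(C+1)t$, and let $t$ be a large multiple of $\log(1/\varepsilon)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Jointly with $(O,X)$, the weakened data have the law of $h^a=aQX+Q^{1/2}W_a$. Let $\mu_j$ be the posterior given $(O,h^{j/n})$, and let $\nu_j=\mu_j*\mathcal N(0,\tau^2I)$. Thus, $\mu_0=\mu$ and $\mu_n=\mu^y$.

Let $\mathcal P_j$ be the kernel that maps $x$ to $b\sim\mathcal N(h^{j/n}+Dx,D)$, with $D=\kappa-jQ/n$, and then draws from $\mu_{\kappa,b}$. This is a two-block Gibbs sampler, so it is self-adjoint on $L^2(\mu_j)$ with spectrum in $[0,1]$. Its averaged Dirichlet form is the one in Theorem~\ref{thm:wpi} for $a=j/n$. With the exact reverse diffusion, level $j$ of the sampler runs $\mathcal P_j$ and stores $\widehat x=x+\tau g$.

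\emph{Warm starts.}
Let $q_j=d\mu_{j-1}/d\mu_j$. The likelihood of the $j$th data increment is
\[
\mathcal L(x)=\exp\bigl(\ip{QX/n+Q^{1/2}g/\sqrt n}{x}-\ip x{Qx}/(2n)\bigr).
\]
If $x',x''$ are independent draws from $\mu_{j-1}$, then $\E\|q_j\|_{L^2(\mu_j)}^2=\E[\mathcal L(x')/\mathcal L(x'')]$. The vector $g$ is independent of $(O,X,x',x'')$, and each of $X,x',x''$ has marginal law $\mu$. Integrating over $g$ and using H\"older's inequality and subgaussianity gives
\begin{equation}\label{eq:warm}
\E\|q_j\|_{L^2(\mu_j)}^2\le\E e^{C|X|^2/n}\le(1-2CL/n)^{-d/2}\le C
\end{equation}
when $C_1$ is large.

\emph{Mixing.}
Let $f$ be the sign of $\mathcal P_j^{n'}q_j-1$. It depends on $(O,h^{j/n})$ and on an independent Brownian bridge, on which we may condition when applying Theorem~\ref{thm:wpi}. The Dirichlet form of $\mathcal P_j^{n'}f$ is at most $\max_{0\le u\le1}u^{2n'}(1-u)\le1/n'$. Theorem~\ref{thm:wpi} with accuracy $\varepsilon'$, the Cauchy--Schwarz inequality, and \eqref{eq:warm} give
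\[
\E\TV(\mu_{j-1}\mathcal P_j^{n'},\mu_j)\le C\bigl(\E\Var_{\mu_j}\mathcal P_j^{n'}f\bigr)^{1/2}\le C\bigl((\varepsilon')^{-C}/n'+\varepsilon'\bigr)^{1/2}.
\]

\emph{Learned scores.}
We use the standard Girsanov bound \cite{chen,benton}. On the grid, the relative entropy of the exact reverse diffusion with respect to the learned one is at most
\[
\frac12\sum_i\int_{\gamma_i}^{\gamma_{i+1}}\E\bigl|m_\gamma(b_\gamma)-m^\theta_{\gamma_i}(b_{\gamma_i})\bigr|^2d\gamma\le\frac12(\delta_\theta^2+d\Delta).
\]
Here, the martingale increment $m_\gamma(b_\gamma)-m_{\gamma_i}(b_{\gamma_i})$ is orthogonal to the learning error and has mean square $d(\mmse(\gamma_i)-\mmse(\gamma))$.

Let $\epsilon(b)$ be the total variation distance between the exact and learned versions of $\mathrm{Denoise}(b)$, and put $\epsilon_0^2=\delta_\theta^2+d\Delta$. By the chain rule and Pinsker's inequality, the initialization is within $\epsilon_0$ of $\nu_0$, and $\E\,\epsilon(b_\kappa)^2\le\epsilon_0^2$.

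Run the exact level-$j$ chain from $\mu_{j-1}$. At each step, the input of $\mathrm{Denoise}$ has a density relative to its stationary law, and the $L^2$ norm of this density is at most $\|q_j\|_{L^2(\mu_j)}$. Averaged over the data, the stationary law is exactly the law of $b_\kappa$. By Cauchy--Schwarz and \eqref{eq:warm}, replacing the exact routine with the learned one costs at most $C\epsilon_0$ per step in expected total variation.

\emph{Conclusion.}
Markov kernels contract total variation. The final error is therefore at most the initial error plus the sum, over $j$, of the distance to $\nu_j$ after running level $j$ from $\nu_{j-1}$. Averaging over the auxiliary Brownian motion does not increase it. The left side of \eqref{eq:main} is thus at most
\[
Cn\bigl((\varepsilon')^{-C}/n'+\varepsilon'\bigr)^{1/2}+Cnn'\bigl(\delta_\theta+\sqrt{d\Delta}\bigr).
\]
Choose $\varepsilon'=c(\varepsilon/n)^2$, then $C_2$ so that $n'\ge(\varepsilon')^{-C-1}$, and then $C_3$ so that $Cnn'\sqrt{d\Delta}\le\varepsilon/2$. This proves \eqref{eq:main}. The number of evaluations is at most $Cnn'\tau^{-2}/\Delta$.
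\end{proof}

\end{document}
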